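\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbf{E}}}
\newcommand{\p}{\operatorname{\mathbf{P}}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\T}{\top}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\wt}[1]{\widetilde{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\nn}[1]{\lVert#1\rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}{Lemma}

\title{\bf A Characteristic Function Approach to Linear Regression with Predictor-Dependent Mismatches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When predictors and responses come from two files joined on inexact matching variables, some of the linked pairs are mismatched. Corrections based on a mixture pseudo-likelihood require the mismatches to be independent of the predictors or to follow a parametric model. We let the linkage be an arbitrary unknown function of unobserved matching variables, which may be associated with the predictors but are independent of the regression errors. Our estimator maximizes the modulus of the empirical characteristic function of the residuals at a data-driven frequency. For sub-Gaussian, non-lattice predictors of fixed dimension and any fixed positive fraction of correct links, it is consistent under two conditions: the characteristic functions of the linear predictor given the matching variables vanish uniformly at infinity, and that of the unknown error distribution has unbounded support. When the errors, and the predictors given the matching variables, are Gaussian, we determine the minimax risk up to a factor $\exp(O(\sqrt{\log n}))$. With $n$ records, $3\le d\le n$ predictors and a fraction of at least $\rho$ correct links, $\rho$ bounded away from one, it equals $\min\{1,\rho^{-1}(d/n)^{s/(2s+1)}\}$. Here $s>0$ is the fixed signal-to-noise ratio that remains after conditioning on the matching variables. This holds for every fixed positive bound on the association between matching variables and predictors, so an arbitrarily weak association rules out the root-$n$ rate in the worst case. Under further moment conditions, and for suitably prescribed frequencies, we also obtain confidence intervals and a convergent gradient algorithm.
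\end{abstract}

\section{Introduction}\label{sec:intro}
Many regression analyses are carried out on a file that someone else has assembled from two sources, one holding the predictors and the other the responses. Without unique identifiers, records are paired by comparing matching variables such as address or date of birth, and some pairs are wrong. The analyst then observes
\begin{equation}\label{eq:model}
y_i=\x_{\pi^*(i)}^{\T}\beta^*+\varepsilon_i,\qquad i=1,\ldots,n,
\end{equation}
together with $\x_1,\ldots,\x_n\in\R^d$, where $\pi^*$ is an unknown permutation. The matching variables are often withheld for reasons of confidentiality. The question is whether $\beta^*$ can be estimated from the linked file alone, and how accurately.

Slawski, Diao and Ben-David \cite{SDB} proposed a method for the case in which $\pi^*$ is independent of the data and the errors are Gaussian. A mismatched response is then independent of the predictors it is listed with. Each pair therefore follows a two-component mixture, and the product of the mixture densities serves as a pseudo-likelihood. However, a linkage procedure confuses records that look alike, and such records tend to have similar predictors. The El Ni\~no case study in \cite{SDB} illustrates this. Measurements are linked by location, $82\%$ of them are mismatched, and the fitted mismatch rate is about $7\%$. The fitted coefficients are accurate in that study, but $\S$\ref{sec:approach} gives a simple example of the same kind in which they are inconsistent.

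In this paper, the linkage may depend on the matching variables in any way, and the matching variables may be associated with the predictors. What we use instead of a linkage model is that the matching variables do not determine the linear predictor. The part of it that they leave unexplained adds noise to the residual of every mismatched pair, and to that of no correct pair. High frequencies of the residual distribution are thus dominated by the correct links.

\vskip1ex
\noindent\emph{Related Work}. The estimators of Lahiri and Larsen \cite{LL} and of Chambers \cite{Chambers} need linkage probabilities, or block labels with block-wise error rates; see \cite{KG} for a survey. The mixture approach of \cite{SDB} dispenses with these and is extended to many other models in \cite{Framework}. The work closest to ours in its aim is that of Bukke and Slawski \cite{BS}. They let the probability of a mismatch depend on the predictors through a parametric model, keep a parametric error distribution, and model all mismatched responses by one common distribution.

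Arbitrary permutations are allowed in \cite{SB,OI}, which concentrate on a small number of mismatches. Limits for completely shuffled data are studied in \cite{PWC,HSS,GWX}. Methods that compare only the two marginal distributions \cite{AB} are unaffected by the linkage, but cannot identify the direction of $\beta^*$ under isotropic Gaussian design. One may also regard mismatches as generic predictor-dependent contamination of the responses. For a small constant contamination fraction, the minimax rate in that model is only $1/\sqrt{\log(n/d)}$ \cite{DGKPX}.

Our method combines several known ideas. At a fixed frequency, the criterion is the functional least squares of Chambers and Heathcote \cite{CH}; see also \cite{Csorgo}. Isolating the narrowest component of a mixture at a diverging frequency is the idea of Jin and Cai \cite{JC}. Fourier methods for upper and lower bounds under mean-shift contamination are developed in \cite{CJ,KotekalGao,DIKL}. We select the frequency by a variant of the rule of Goldenshluger and Lepski \cite{GL}. To handle the dependence created by a permutation, our lower bound uses the second moment formula for broken samples \cite{BH,JWX}.

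\vskip1ex
\noindent\emph{Contributions}. Theorem \ref{theo:oracle} is an oracle inequality for an estimator that uses no knowledge of the linkage, the mismatch rate or the error distribution. It assumes errors independent of the matching variables and sub-Gaussian, non-lattice predictors. Under mild conditions on two characteristic functions, it gives consistency for any fixed fraction of mismatches below one.

Theorem \ref{theo:minimax} is the main result. In the Gaussian model with $d\ge3$, it determines the minimax risk up to a factor $n^{o(1)}$. For fixed $d$ and a fixed fraction of mismatches, the rate is
\[
n^{-s/(2s+1)},\qquad s=\frac{\var(\x^{\T}\beta^*\mid\text{matching variables})}{\var(\varepsilon)}.
\]
Although $\beta^*$ is finite-dimensional, the rate has the form familiar from nonparametric estimation, with a signal-to-noise ratio in place of the smoothness index. Our estimator attains it without knowing $s$. The lower bound is proved for the permutation model \eqref{eq:model} itself.

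Under additional moment conditions, Theorem \ref{theo:clt} provides confidence intervals in fixed dimension, and Proposition \ref{prop:algo} analyzes a gradient algorithm. Both use prescribed frequencies. Proofs are given in the appendices.

\section{Approach}\label{sec:approach}
Let $h$ collect everything that the linkage procedure has used: the matching variables in both files, their recording errors, and any randomization. All probabilities are conditional on $h$, so that $\pi^*$ is a fixed permutation. We write
\[
S=\{i:\pi^*(i)=i\},\qquad \rho_*=|S|/n>0,\qquad \alpha_*=1-\rho_*,\qquad \w_i=\E\x_i,\qquad \vv_i=\x_i-\w_i .
\]
Thus $\w_i$ is the part of $\x_i$ that the matching variables explain. It is not observed. The symbol $\nn{\cdot}$ denotes the Euclidean or operator norm. Our assumptions are as follows.
\begin{itemize}
\item[(A1)] The $\x_i$ are independent given $h$. The $\varepsilon_i$ are i.i.d.\ and independent of $(h,\x_1,\ldots,\x_n)$.
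\item[(A2)] There is $K\ge1$ such that for all unit vectors $a$, $\max_i\E\exp\{(a^{\T}\vv_i)^2/K^2\}\le2$ and
\begin{equation}\label{eq:wbound}
\frac1n\sum_{i=1}^n(a^{\T}\w_i)^2\le K^2,\qquad \frac1{|S|}\sum_{i\in S}(a^{\T}\w_i)^2\le K^2 .
\end{equation}
\item[(A3)] There is $c_0>0$ such that $\big|\frac1{|S|}\sum_{i\in S}\E e^{\ii u^{\T}\x_i}\big|\le1-c_0\min\{\nn u^2,1\}$ whenever $\nn u\le2n^2$.
\end{itemize}
\emph{Remarks.} (i) Apart from \eqref{eq:wbound}, the relation between $\pi^*$ and the $\w_i$ is unrestricted. This covers any number of hidden blocks, record-specific error rates, and confusion of nearest neighbors.\\
(ii) The errors need not be symmetric or have moments. An intercept is absorbed into them and is not estimated.\\
(iii) Assumption (A3) holds if $\vv_i\sim N(0,\Gamma)$ with $\Gamma$ positive definite. It excludes lattice-valued predictors. Letting $u\to0$ in (A3) shows that the pooled distribution of $\{\x_i\}_{i\in S}$ has covariance at least $2c_0I_d$.

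\vskip1ex
\noindent\emph{Example.} The pseudo-likelihood of \cite{SDB} can fail in this setting. Let $\beta^*\neq0$ and $\varepsilon_i\sim N(0,\sigma_*^2)$. Suppose that the records form couples sharing a mean $\w\sim N(0,I_d/2)$, that $\vv_i\sim N(0,I_d/2)$, and that a fraction $\alpha_*$ of the couples is swapped. Unconditionally, the design is standard Gaussian, and a mismatched pair follows a Gaussian linear model with slope $\beta^*/2$. This law belongs to the mixture family of \cite{SDB}. By identifiability of normal mixtures, it corresponds only to the parameter $(\beta,\sigma^2,\alpha)=(\beta^*/2,\,\sigma_*^2+\frac34\nn{\beta^*}^2,\,0)$. On a compact parameter set containing this point, with $\sigma^2>0$ throughout, the averaged log pseudo-likelihood converges uniformly to a continuous limit that is affine in $\alpha_*$. The maximizers of the limit therefore approach this point as $\alpha_*\to1$. For $\alpha_*$ close to one, the method reports almost no mismatches and about half the true slope.

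\vskip1ex
Let $\varphi$ and $\chi_i$ be the characteristic functions of $\varepsilon_i$ and $\vv_i$, and define
\[
F_n(t,\omega)=\frac1n\sum_{i=1}^n\exp\{\ii(ty_i-\x_i^{\T}\omega)\}.
\]
Then $F_n(t,tb)$ is the empirical characteristic function of the residuals $y_i-\x_i^{\T}b$. By (A1), $\E F_n(t,\omega)=\varphi(t)\{M_t(\omega)+N_t(\omega)\}$, where
\begin{equation}\label{eq:MN}
M_t(\omega)=\frac1n\sum_{i\in S}\E e^{\ii(t\beta^*-\omega)^{\T}\x_i},\quad
N_t(\omega)=\frac1n\sum_{i\notin S}e^{\ii(t\w_{\pi^*(i)}^{\T}\beta^*-\w_i^{\T}\omega)}\chi_{\pi^*(i)}(t\beta^*)\chi_i(-\omega).
\end{equation}
The correct links produce a peak of height $\rho_*$ at $\omega=t\beta^*$. Near that peak, each mismatch is damped by two characteristic functions, whatever $\pi^*$ may be. Raising $t$ strengthens the damping but reduces the common factor $\varphi(t)$, so the frequency has to be chosen with care.

Let $\mc B$ be a compact subset of $\{b:\nn b\le n\}$ that contains $\beta^*$. By default, $\mc B$ is the whole ball. For $t\in\mc T=\{j/n:1\le j\le n^2\}$, let $\wh\beta_t\in\mc B$ be any point with
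\begin{equation}\label{eq:betat}
P_t:=|F_n(t,t\wh\beta_t)|\ \ge\ \max_{b\in\mc B}|F_n(t,tb)|-1/n .
\end{equation}
Put $\nu=\sqrt{d/n}\,\log n$, $\mc A=\{t\in\mc T:P_t\ge\nu\}$, and $r_t=\nu/(tP_t)$. The proposed estimator is $\wh\beta=\wh\beta_{\wh t}$, where $\wh t$ minimizes
\begin{equation}\label{eq:select}
J(t)=r_t+\max_{t'\in\mc A,\;t'\ge t}\big(\nn{\wh\beta_t-\wh\beta_{t'}}-r_{t'}\big)_+
\end{equation}
over $\mc A$. If $\mc A$ is empty, $\wh\beta$ is any point of $\mc B$.

The global and the local effect of the mismatches are measured by the non-increasing functions
\begin{align*}
\kappa_0(t)&=\sqrt{\alpha_*}\;\sup_{t'\ge t}\ \sup_{b\in\mc B}\ \max_{i,j}\ |\chi_j(t'\beta^*)|\,|\chi_i(t'b)|,\\
\kappa_1(t)&=\sqrt{\alpha_*}\;\sup_{t'\ge t}\ \sup_{\nn{\omega-t'\beta^*}\le1}\ \max_{i,j}\ |\chi_j(t'\beta^*)|\,\big(|\chi_i(\omega)|+\nn{\nabla\chi_i(\omega)}\big).
\end{align*}

\begin{theorem}\label{theo:oracle}
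Assume (A1)--(A3) and $d\le n$. There are $c,C,n_0>0$, depending only on $K$ and $c_0$, such that for $n\ge n_0$ the following holds with probability at least $1-1/n$. For every $t\in\mc T$ with $\kappa_0(t)+\nu/|\varphi(t)|\le c\rho_*$,
\begin{equation}\label{eq:oracle}
\nn{\wh\beta-\beta^*}\le\frac{C}{\rho_*t}\Big(\kappa_1(t)+\frac{\nu}{|\varphi(t)|}\Big).
\end{equation}
\end{theorem}

\begin{coro}\label{coro:rates}
Assume (A1)--(A3). Let $d$, $\beta^*$, $K$, $c_0$ and the error distribution be fixed, let $\rho_*$ be bounded away from zero, and use the default $\mc B$.
\begin{itemize}
\item[(a)] If $\varphi$ has unbounded support and $\sup_{n,j}|\chi_j(t\beta^*)|\to0$ as $t\to\infty$, then $\wh\beta\to\beta^*$ in probability.
\end{itemize}
Suppose next that $\beta^*\ne0$ and $\vv_i\sim N(0,\Gamma)$ for a fixed positive definite $\Gamma$.
\begin{itemize}
\item[(b)] If the errors are Gaussian with variance $\sigma_*^2>0$ and $s=\beta^{*\T}\Gamma\beta^*/\sigma_*^2$, then $\nn{\wh\beta-\beta^*}=O_{\p}\big(n^{-s/(2s+1)}e^{C\sqrt{\log n}}\big)$ for some constant $C$.
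\item[(c)] If $\log|\varphi(t)|=o(t^2)$, as for Laplace, logistic or Student errors, then $\nn{\wh\beta-\beta^*}=O_{\p}(n^{-1/2+o(1)})$.
\end{itemize}
\end{coro}

\subsection{Minimax risk in the Gaussian model}\label{subsec:minimax}
The slow rate in Corollary \ref{coro:rates}(b) is unavoidable, even if $\Gamma$, $\sigma_*$ and $s$ are known. After rescaling, we may take
\begin{equation}\label{eq:gauss}
\x_i\sim N(\w_i,I_d),\qquad\varepsilon_i\sim N(0,1),\qquad\nn{\beta^*}^2=s,
\end{equation}
with all $\x_i$ and $\varepsilon_i$ independent. Define
\[
\mc R_n=\inf_{\wt\beta}\ \sup_{\beta^*,\,\pi^*,\,\w_1,\ldots,\w_n}\E\nn{\wt\beta-\beta^*}.
\]
The infimum is over all estimators based on $\{(\x_i,y_i)\}_{i=1}^n$. The supremum is over all instances of \eqref{eq:model} and \eqref{eq:gauss} with $\rho_*\ge\rho$ that satisfy \eqref{eq:wbound}. Here the constant $K$ in \eqref{eq:wbound} may be any positive number.

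\begin{theorem}\label{theo:minimax}
Fix $s>0$, $K>0$ and $\rho_0\in(0,1)$. There is a constant $C$ such that for all $n\ge C$, $3\le d\le n$ and $0<\rho\le\rho_0$,
\[
e^{-C\sqrt{\log n}}\,\Delta_n\ \le\ \mc R_n\ \le\ e^{C\sqrt{\log n}}\,\Delta_n,\qquad
\Delta_n=\min\Big\{1,\ \frac1\rho\Big(\frac dn\Big)^{\frac{s}{2s+1}}\Big\}.
\]
The upper bound is attained by $\wh\beta$ with $\mc B=\{b:\nn b^2=s\}$.
\end{theorem}

The exponent can be read off from \eqref{eq:MN}. At the peak, the correct links contribute $\rho e^{-t^2/2}$, the mismatches at most $e^{-(2s+1)t^2/2}$, and the sampling error is about $\sqrt{d/n}$. At the frequency where the last two agree, their ratio to the first is $\rho^{-1}(d/n)^{s/(2s+1)}$. For the lower bound, we construct mismatches that cancel the information in the correct links at all lower frequencies.

\vskip1ex
\noindent\emph{Remarks.} (i) The setting of \cite{SDB} corresponds to $K=0$. There, $n^{-1}\sum_i\x_iy_i$ has mean $\rho_*\beta^*$, and rescaling it to length $\sqrt s$ gives risk $O(\rho^{-1}\sqrt{d/n})$. The exponent thus drops from $1/2$ to $s/(2s+1)$ as soon as $K>0$. This happens for any fixed fraction of mismatches, however small.\\
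(ii) Suppose that $d\ge3$ is fixed and that only $n^{\xi}$ correct links are guaranteed, $\xi<1$. A polynomial rate is attainable if and only if $\xi>(s+1)/(2s+1)$.\\
(iii) The loss in the exponent is modest when the signal is strong. For $s=2$ the exponent is $2/5$.

\subsection{Confidence intervals}\label{subsec:ci}
Let $\wt\x_i=(1,\x_i^{\T})^{\T}$ and $\vartheta=(\mu,\omega^{\T})^{\T}$. Maximizing $|F_n(t,\omega)|$ amounts to maximizing
\begin{equation}\label{eq:cos}
L(\vartheta)=\frac1n\sum_{i=1}^n\cos(ty_i-\wt\x_i^{\T}\vartheta),
\end{equation}
so $\wh\beta_t$ is an $M$-estimator with a bounded loss. This suggests a sandwich formula. With $\wh\mu=\arg F_n(t,t\wh\beta_t)$ and $\wh e_i=t(y_i-\x_i^{\T}\wh\beta_t)-\wh\mu$, put
\[
\wh H=\frac1n\sum_{i=1}^n\wt\x_i\wt\x_i^{\T}\cos\wh e_i,\qquad \wh G=\frac1n\sum_{i=1}^n\wt\x_i\wt\x_i^{\T}\sin^2\wh e_i,
\]
and let $\wh V$ be the lower right $d\times d$ block of $\wh H^{-1}\wh G\wh H^{-1}/(nt^2)$. The formula ignores the dependence between the rows of the linked file. At high frequencies, that dependence is negligible.

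\begin{theorem}\label{theo:clt}
Assume (A1)--(A3) with $d$, $\beta^*$, $K$, $c_0$ and the error distribution fixed, $\rho_*$ bounded away from zero, and $\sup_nn^{-1}\sum_i\nn{\w_i}^k<\infty$ for every $k$. Use the default $\mc B$. Let $t=t_n\in\mc T$ be deterministic, with $t\to\infty$ and
\[
|\varphi(t)|+|\varphi(2t)|+\kappa_0(t)\to0,\qquad\frac{\sqrt n\,|\varphi(t)|}{\log n}\to\infty,\qquad\sqrt n\,|\varphi(t)|\,\kappa_1(t)\to0 .
\]
If $\wh\beta_t$ is an exact maximizer in \eqref{eq:betat}, then $\wh V^{-1/2}(\wh\beta_t-\beta^*)\to N(0,I_d)$ in distribution.
\end{theorem}

In the setting of Corollary \ref{coro:rates}(b), the conditions on $t$ hold if $\sigma_*^2t^2/\log n\to\xi$ with $1/(2s+1)<\xi<1$. The intervals then have length $n^{-(1-\xi)/2+o(1)}$. Their exponent approaches $s/(2s+1)$ as $\xi$ decreases to $1/(2s+1)$.

\section{Algorithm}\label{sec:algo}
The criterion in \eqref{eq:betat} is not concave. As a function of $\omega$, however, its peak has a shape that does not depend on $t$. The peak can therefore be located at a low frequency and then followed.

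\subsection{Following the peak}
Take $t_1<\cdots<t_m$ in $\mc T$ with $t_{j+1}\le2t_j$, and a starting value $b^{(0)}$. For $j=1,\ldots,m$, set $\omega=t_jb^{(j-1)}$, repeat the update
\begin{equation}\label{eq:update}
\omega\leftarrow\omega+\gamma\,\mathrm{Re}\,\frac{\nabla_\omega F_n(t_j,\omega)}{F_n(t_j,\omega)},
\end{equation}
and set $b^{(j)}=\omega/t_j$. This is gradient ascent on $\log|F_n|$, and one update costs $O(nd)$ operations.

\begin{prop}\label{prop:algo}
Assume (A1)--(A3), $d\le n$, and $|S|^{-1}\sum_{i\in S}|a^{\T}\w_i|^3\le K^3$ for all unit vectors $a$. There are $\gamma,u_0,c,C,n_0>0$, depending only on $K$ and $c_0$, such that for $n\ge n_0$ the following holds with probability at least $1-1/n$. Suppose that $\kappa_1(t_j)+\nu/|\varphi(t_j)|\le c\rho_*$ for all $j$.
\begin{itemize}
\item[(a)] If $\nn{b^{(0)}-\beta^*}\le u_0/t_1$ and $\lceil C\log n\rceil$ updates are made at each frequency, then $\nn{b^{(m)}-\beta^*}$ is bounded by the right-hand side of \eqref{eq:oracle} with $t=t_m$.
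\item[(b)] If also $\kappa_0(t_1)\le c\rho_*$, then any maximizer of $|F_n(t_1,t_1b)|$ over a finite $(c/t_1)$-net contained in $\mc B$ lies within $u_0/t_1$ of $\beta^*$.
\end{itemize}
\end{prop}

\subsection{Initialization}
Part (b) supplies the starting value. Consider the setting of Corollary \ref{coro:rates}(b), with the third moment bound and a fixed ball $\mc B$. Then $t_1$ and the size of the net can be kept bounded. With $\sigma_*^2t_m^2\approx(\log n)/(2s+1)$, the rate of that corollary is reached in $O(n\log^2n)$ operations. The size of the net is exponential in $d$, but any pilot estimator of sufficiently small constant error can replace it. Part (a) uses (A3) only through the covariance bound in Remark (iii) after (A3). Given such a pilot and that covariance bound, it also applies when some predictors are categorical.

\section{Conclusion}\label{sec:conc}
Under (A1)--(A3) and the conditions of Corollary \ref{coro:rates}(a), consistent regression on a linked file needs no model for the linkage. In the Gaussian model, the price of doing without one is the exponent $s/(2s+1)$ in place of $1/2$.

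Several questions remain. We have not determined the factor $\exp(O(\sqrt{\log n}))$ in Theorem \ref{theo:minimax}, nor the minimax risk for $d\le2$. The lower bound concerns the worst linkage, and narrower classes of linkages may allow faster rates. We do not know whether a starting value can be found in time polynomial in $d$ when most links are wrong. The finite-sample performance of the method has not been examined. Finally, matching variables that carry information about the regression errors are outside the scope of (A1).

\appendix
\section{Proof of Theorem \ref{theo:oracle} and Corollary \ref{coro:rates}}\label{app:upper}
In this appendix, constants depend only on $K$ and $c_0$ unless stated otherwise, and they may change from line to line. Gradients are taken in $\omega$.

Color the cycles of $\pi^*$ with three colors so that $i$ and $\pi^*(i)$ have different colors for $i\notin S$. Within one color the sets $\{i,\pi^*(i)\}$ are disjoint, so the pairs $(\x_i,y_i)$ are independent. Every sum over the rows thus splits into three sums of independent terms.

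\begin{lemma}\label{lem:conc}
With probability at least $1-1/n$, for all $t\in\mc T$ and $\nn\omega\le n^2+1$,
\[
|F_n-\E F_n|+\nn{\nabla F_n-\nabla\E F_n}\le\nu_0:=C\sqrt{d\log n/n},\qquad\text{where }C\ge1.
\]
\end{lemma}
\begin{proof}
Fix $t$, $\omega$ and a unit vector $a$. The real and imaginary parts of the centered $i$-th summands of $F_n$ and $a^{\T}\nabla F_n$ have sub-Gaussian norm at most $C(|a^{\T}\w_i|+K)$. By \eqref{eq:wbound} and Hoeffding's inequality within each color, a deviation larger than $z$ has probability at most $Ce^{-nz^2/C}$. Take a union bound over $\mc T$, a $1/2$-net for $a$ and an $n^{-4}$-net for $\omega$, which together have at most $e^{Cd\log n}$ points. The Lipschitz constants of $F_n$ and $\nabla F_n$ are at most $1+n^{-1}\sum_i\nn{\x_i}^2$. This quantity has mean at most $Cn$, and so it is at most $Cn^2$ with probability at least $1-1/(2n)$. The bound therefore extends from the net to all $\omega$.
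\end{proof}

We work on this event. For $\varphi(t)\ne0$, let $R_t(\omega)=F_n(t,\omega)/\varphi(t)-M_t(\omega)$. By the Cauchy--Schwarz inequality, $n^{-1}\sum_{i\notin S}(1+|a^{\T}\w_i|)\le\sqrt{\alpha_*}(1+K)$. Hence \eqref{eq:MN} gives
\begin{align}
|R_t|&\le\kappa_0(t)+\nu_0/|\varphi(t)|&&\text{on }t\mc B,\label{eq:Rglobal}\\
|R_t|+\nn{\nabla R_t}&\le\eta_t:=C\big(\kappa_1(t)+\nu_0/|\varphi(t)|\big)&&\text{for }\nn{\omega-t\beta^*}\le1.\label{eq:Rlocal}
\end{align}
Moreover, $M_t(t\beta^*)=\rho_*$, $|M_t|\le\rho_*$, and $\nn{\nabla M_t}\le C\rho_*$ by (A2).

Let $c<\min\{1/4,c_0/5\}$, and let $t$ satisfy the condition of the theorem. Since $\nu_0/\nu\to0$, we may assume that $\nu_0\le c\nu/2$.

\vskip1ex
\noindent\emph{Step 1: height of the peak.} For $t'\in\mc T$ with $t'\ge t$ we have $\kappa_0(t')\le\rho_*/2$, and thus
\[
\tfrac12\rho_*|\varphi(t')|-2\nu_0\le P_{t'}\le\tfrac32\rho_*|\varphi(t')|+\nu_0 .
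\]
For $t'=t$, the left inequality yields $P_t\ge\rho_*|\varphi(t)|/4\ge\nu$. Consequently,
\begin{equation}\label{eq:rt}
t\in\mc A,\qquad r_t\le4\nu/(\rho_*t|\varphi(t)|).
\end{equation}
For $t'\in\mc A$ with $t'\ge t$, the right inequality yields $\rho_*|\varphi(t')|\ge P_{t'}/2\ge\nu/2$, and so $\nu_0/|\varphi(t')|\le c\rho_*$.

\vskip1ex
\noindent\emph{Step 2: localization.} Fix such a $t'$ and drop it from the notation. Write $\wh\omega=t'\wh\beta_{t'}$, $\omega^*=t'\beta^*$, $u=\nn{\wh\omega-\omega^*}$, $e=R(\omega^*)$, and $\zeta=1/(n|\varphi|)\le c\rho_*$. By \eqref{eq:betat},
\begin{equation}\label{eq:basic}
|M(\wh\omega)+R(\wh\omega)|\ge|\rho_*+e|-\zeta .
\end{equation}
By \eqref{eq:Rglobal}, $|R|\le2c\rho_*$ on $t'\mc B$. Thus $|M(\wh\omega)|\ge(1-5c)\rho_*$, and (A3) implies $u<1$.

\vskip1ex
\noindent\emph{Step 3: error at frequency $t'$.} By \eqref{eq:Rlocal} and \eqref{eq:basic}, $|M(\wh\omega)+e|\ge|\rho_*+e|-\eta u-\zeta$. As $|\rho_*+e|\le2\rho_*$,
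\[
|M(\wh\omega)+e|^2\ge|\rho_*+e|^2-4\rho_*(\eta u+\zeta).
\]
On the other hand, expanding the squares and using (A3),
\[
|M(\wh\omega)+e|^2-|\rho_*+e|^2\le|M(\wh\omega)|^2-\rho_*^2+2|e|\,|M(\wh\omega)-\rho_*|\le-c_0\rho_*^2u^2+C\rho_*\eta u .
\]
Together these give $u\le C\eta/\rho_*+C\sqrt{\zeta/\rho_*}$. Here $\sqrt{\zeta/\rho_*}=(n\rho_*|\varphi|)^{-1/2}\le\nu_0/(\rho_*|\varphi|)$, and $\nu_0/(\rho_*|\varphi|)\le2\nu_0/P_{t'}$ by Step 1. Dividing by $t'$ and using $\nu_0/\nu\to0$ once more, we find for $n\ge n_0$ that
\begin{equation}\label{eq:each}
\nn{\wh\beta_{t'}-\beta^*}\le B+r_{t'}\quad\text{for all }t'\in\mc A\text{ with }t'\ge t,\qquad B:=\frac{C\kappa_1(t)}{\rho_*t}.
\end{equation}

\noindent\emph{Step 4: selection.} By \eqref{eq:each}, $J(\wh t\,)\le J(t)\le2(B+r_t)$. If $\wh t\ge t$, then $\nn{\wh\beta-\beta^*}\le B+r_{\wh t}\le B+J(\wh t\,)$. If $\wh t<t$, then $\nn{\wh\beta-\wh\beta_t}\le J(\wh t\,)+r_t$ by \eqref{eq:select}. In both cases $\nn{\wh\beta-\beta^*}\le4(B+r_t)$, and \eqref{eq:rt} completes the proof. \qed

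\vskip1ex
\noindent\emph{Proof of Corollary \ref{coro:rates}.} (a) Since $\nn{\nabla\chi_i}\le C$, both $\kappa_0(t)$ and $\kappa_1(t)$ tend to zero as $t\to\infty$, uniformly in $n$. Fix a large $t_0$ with $\varphi(t_0)\ne0$, and apply Theorem \ref{theo:oracle} at a point of $\mc T\cap[t_0,t_0+1/n]$. The bound is $C\kappa_1(t_0)/(\rho_*t_0)+o(1)$, and $t_0$ can be arbitrarily large.

For (b) and (c), let $v=\beta^{*\T}\Gamma\beta^*$. As $\chi_i(\omega)=e^{-\omega^{\T}\Gamma\omega/2}$,
\begin{equation}\label{eq:kappagauss}
\kappa_0(t)\le e^{-vt^2/2},\qquad\kappa_1(t)\le e^{-vt^2+C(1+t)},
\end{equation}
where $C$ depends only on $v$ and $\nn\Gamma$. Take the point of $\mc T$ nearest to $\sigma_*^{-1}\sqrt{\log n/(2s+1)}$ in (b), and the one nearest to $\sqrt{\log n/v}$ in (c). \qed

\section{Proof of Theorem \ref{theo:minimax}}\label{app:lower}
Constants now depend only on $s$, $K$ and $\rho_0$, and $n$ is large. Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density, and put
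\[
\ell=\sqrt{\log n},\qquad T=\sqrt{\frac{\log(n/d)}{2s+1}}\le\ell .
\]
Then $e^{-sT^2}=(d/n)^{s/(2s+1)}$ and $ne^{-(2s+1)T^2}=d$.

\subsection{Upper bound}
Assumption (A2) holds with $\max\{K,2\}$, and (A3) holds with $c_0=1/3$. Since $\mc B$ is the sphere, $\kappa_0(t)\le e^{-st^2}$. For $t\in\mc T\cap[T+1,T+2]$, this and \eqref{eq:kappagauss} give
\[
\kappa_0(t)+\kappa_1(t)+\nu/\varphi(t)\le e^{C\ell-sT^2}.
\]
If the right-hand side is at most $c\rho$, Theorem \ref{theo:oracle} applies, and its exceptional event adds at most $2\sqrt s/n$ to the risk. Otherwise $\Delta_n\ge ce^{-C\ell}$, and the bound $\nn{\wh\beta-\beta^*}\le2\sqrt s$ suffices.

\subsection{Two lemmas for the lower bound}
The first lemma allows us to replace a shuffled Gaussian sample by an independent one.

\begin{lemma}\label{lem:decouple}
Let $(U_j,V_j)$, $1\le j\le k$, be i.i.d.\ copies of a non-degenerate jointly Gaussian pair of vectors $(U,V)$, and let $D=\det\cov(U)/\det\cov(U\,|\,V)$. Let $\mc U$ be a random element that is conditionally independent of $(V_j)_j$ given $(U_j)_j$. Let $\wt V$ list the $V_j$ in an independent, uniformly random order. Let $V^\circ$ be an i.i.d.\ sample of size $k$ from the law of $V$, independent of everything else. Then for every measurable set $E$,
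\[
\p\big((\mc U,\wt V)\in E\big)^2\le e^{2D}\,\p\big((\mc U,V^\circ)\in E\big).
\]
\end{lemma}
\begin{proof}
The likelihood ratio $\Lambda$ of $(\mc U,(U_j)_j,\wt V)$ with respect to $(\mc U,(U_j)_j,V^\circ)$ does not involve $\mc U$. It is the likelihood ratio of a broken sample. Let $1=\sigma_0>\sigma_1\ge\cdots$ be the singular values of the conditional expectation operator of $(U,V)$. By \cite{BH}, see also Theorem 1 and Remark 1 in \cite{JWX}, the second moment of $\Lambda$ under independence is the coefficient of $z^k$ in $\prod_{j\ge0}(1-z\sigma_j^2)^{-1}$. It is therefore at most $\prod_{j\ge1}(1-\sigma_j^2)^{-1}$.

By Mehler's formula, the $\sigma_j$ are the monomials in the canonical correlations $\lambda_1,\lambda_2,\ldots$ of $(U,V)$. Put $x_r=\lambda_r^2/(1-\lambda_r^2)$, so that $D=\prod_r(1+x_r)$. Since $\lambda_r^{2l}/(1-\lambda_r^{2l})\le x_r/l$,
\[
\log\prod_{j\ge1}\frac1{1-\sigma_j^2}=\sum_{l\ge1}\frac1l\Big(\prod_r\frac1{1-\lambda_r^{2l}}-1\Big)\le\sum_{l\ge1}\frac{D-1}{l^2}\le2D .
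\]
The claim follows from the Cauchy--Schwarz inequality.
\end{proof}

The second lemma shows that, up to a small remainder, the density of a correct pair is a signed mixture of densities of mismatched pairs. Let $K_0>0$ be a small constant, which is fixed in $\S$\ref{subsec:prior}. Define the probability density
\[
p(w)\propto\Big(\frac{\sin(w/K_0)}{w/K_0}\Big)^4e^{-w^2/(2\ell)},\qquad w\in\R .
\]
Without the Gaussian factor, its second moment would be $3K_0^2/4$. That factor decreases in $w^2$, so the second moment of $p$ is at most $K_0^2$. For $0\le\delta\le1/\ell$, put
\[
b=\sqrt{s-\delta^2},\qquad\delta'=\delta(1+K_0^{-2}),\qquad\varsigma^2=1+s+\delta\delta',\qquad g(x,y)=(p*\phi_1)(x)\,\phi_1(y-bx).
\]

\begin{lemma}\label{lem:split}
There is a constant $C_0\ge1$, not depending on $\delta$, such that $g=g_1*(\phi_1\otimes\phi_\varsigma)+g_2$ for smooth real functions $g_1,g_2$ on $\R^2$ with
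\begin{align*}
|g_1(x,y)|+|\partial_yg_1(x,y)|&\le\exp\Big(sT^2+C_0\ell-\frac{x^2+y^2}{C_0\ell}\Big),\\
|\partial_yg_2(x,y)|&\le\exp\Big(-\frac{T^2}2+C_0\ell-\frac{x^2+y^2}{C_0\ell}\Big).
\end{align*}
\end{lemma}
\begin{proof}
Write $\wh f(\xi,t)=\iint e^{\ii(\xi x+ty)}f(x,y)\,dx\,dy$ and $u=\xi+bt$. Then $\wh g=\wh p(u)e^{-(u^2+t^2)/2}$. Let $\psi$ be the convolution of the indicator of $[-T,T]$ with the $N(0,1/\ell)$ density. Define $g_1$ and $g_2$ by
\[
\wh g_1=\wh g\,\psi(t)\,e^{(\xi^2+\varsigma^2t^2)/2}=\wh p(u)\,\psi(t)\,e^{-but+s't^2},\qquad\wh g_2=\wh g\,(1-\psi(t)),
\]
where $s'=s+\delta^2/(2K_0^2)\le s+C/\ell^2$. Both transforms are entire, and they are real and even on $\R^2$.

The first factor of $p$ is the characteristic function of a distribution on $[-4/K_0,4/K_0]$. Hence $\wh p(u)$ is an average of $e^{-\ell(u+z)^2/2}$ over $z$ in that interval, multiplied by a normalizing factor of size at most $C\sqrt\ell$. For real $u,u',t,t'$, set $A=(|u|-4/K_0)_+$, $B=(|t|-T)_+$ and $B'=(T-|t|)_+$. The Gaussian tail bound gives
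\begin{gather*}
|\wh p(u+\ii u')|\le C\sqrt\ell\,e^{\ell(u'^2-A^2)/2},\\
|\psi(t+\ii t')|\le e^{\ell(t'^2-B^2)/2},\qquad|1-\psi(t+\ii t')|\le e^{\ell(t'^2-B'^2)/2}.
\end{gather*}
Because $T\le\ell$, we also have
\begin{gather*}
b|u||t|+s't^2\le sT^2+C\ell(1+A+B)+C(A^2+B^2)\le sT^2+C'\ell+\tfrac\ell4(A^2+B^2),\\
-t^2-\ell B'^2\le-T^2+2TB'-B^2-\ell B'^2\le-T^2+\ell-B^2 .
\end{gather*}
It follows that for every $(\xi',t')\in\R^2$,
\[
\iint(1+|t+\ii t'|)\,|\wh g_j(\xi+\ii\xi',t+\ii t')|\,d\xi\,dt\le\exp\{a_j+C\ell+C\ell(\xi'^2+t'^2)\},
\]
with $a_1=sT^2$ and $a_2=-T^2/2$. The integrands have Gaussian decay, locally uniformly in $(\xi',t')$, so we may shift the contours in the inversion formula. This bounds $|g_j|+|\partial_yg_j|$ at $(x,y)$ by the right-hand side times $e^{\xi'x+t'y}$. Now take $(\xi',t')=-(x,y)/(2C\ell)$.
\end{proof}

\subsection{A least favorable linkage}\label{subsec:prior}
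The risk $\mc R_n$ is non-increasing in $\rho$, and $\Delta_n=1$ for $\rho\le e^{-sT^2}$. We may therefore assume that $\rho\ge\min\{\rho_0,e^{-sT^2}\}$, which implies $\rho n\ge\rho_0\sqrt{nd}$. Set
\begin{equation}\label{eq:delta}
\delta=e^{-2C_0\ell}\Delta_n,\qquad\text{so that}\qquad\rho\delta\le e^{-2C_0\ell-sT^2}.
\end{equation}
Write vectors in $\R^d$ as $\w=(w_1,\w_\perp)$. For a unit vector $\theta\in\R^{d-1}$, let $\beta_\theta=(b,\delta\theta)$, which has squared norm $s$. Put
\[
H^2=C_0\ell\max\{1,2/s\},\qquad\mc N=N(0,H^2)\otimes N(0,K_0^2I_{d-1}),\qquad\tau^2=b^2H^2+\delta^2K_0^2 .
\]
Under $\mc N$, the variable $\beta_\theta^{\T}\w$ is $N(0,\tau^2)$ for every $\theta$. Both $H^2$ and $\tau^2$ lie between $C_0\ell$ and $C\ell$. Finally, let
\[
\rho'=\rho/\sqrt{\rho_0},\quad\alpha_0=\ell^{-2},\quad q=\frac{\alpha_0}{\rho'+\alpha_0},\quad n_1=\lfloor(\rho'+\alpha_0)n\rfloor,\quad n_2=\lceil2\alpha_0n\rceil .
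\]

\noindent\emph{A coupling.} Let $W\sim N(0,K_0^2)$, and let $[z]$ denote $z$ clipped to $[-4K_0\ell,4K_0\ell]$. We define a law for $(\w,\mu)\in\R^d\times\R$. Take $\w_\perp\sim N(0,K_0^2I_{d-1})$, and let $(w_1,\mu)$ have the conditional density
\begin{equation}\label{eq:coupling}
\phi_H(w_1)\phi_\tau(\mu)-\frac{\rho'}{\alpha_0}\Big\{g_1\big(w_1,\mu-\delta'[\theta^{\T}\w_\perp]\big)-\E g_1\big(w_1,\mu-\delta'[W]\big)\Big\}.
\end{equation}
Both shifts are at most $C\delta\ell\le1$ in absolute value, and $(\mu-z)^2\ge\mu^2/2-z^2$. By Lemma \ref{lem:split} and the mean value theorem, the second term is in absolute value at most
\[
C\ell^4\rho\delta\,e^{sT^2+C_0\ell}\,\phi_H(w_1)\phi_\tau(\mu).
\]
By \eqref{eq:delta}, the function \eqref{eq:coupling} is therefore non-negative. The term in braces has integral zero over $\mu$ and mean zero over $\w_\perp$. Hence \eqref{eq:coupling} is a density, and the marginal laws are exactly $\w\sim\mc N$ and $\mu\sim N(0,\tau^2)$.

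\vskip1ex
\noindent\emph{The prior on $(\w_1,\ldots,\w_n,\pi^*)$.} Split the rows into three groups.
\begin{enumerate}
\item The first $n_1$ rows are generated independently. With probability $1-q$, row $i$ is labeled \emph{correct}. Then $\pi^*(i)=i$ and $\w_i\sim p\otimes N(0,K_0^2I_{d-1})$. Otherwise it is labeled a \emph{decoy}. In that case we draw $(\w_i,\mu_i)$ from the coupling and create a \emph{donor} record, whose mean $\w_i'$ is drawn from $\mc N$ conditionally on $\beta_\theta^{\T}\w_i'=\mu_i$. Thus $\w_i'\sim\mc N$. The decoy row receives the response of its donor.
\item Let $k$ be the number of decoys, and suppose that $k\le n_2$. The next $n_2$ rows form the \emph{pool}. They hold the $k$ donors and $n_2-k$ \emph{extra} records with independent means from $\mc N$, in uniformly random order. The $n_2$ responses belonging to the decoys and the extra records are assigned to the pool rows uniformly at random.
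\item The remaining rows have $\w_i=0$, and their responses are permuted among them uniformly at random.
\end{enumerate}
For $k>n_2$, the construction is completed arbitrarily. The $\vv_i$ and $\varepsilon_i$ are drawn independently of all this. Let $\p_\theta$ denote the resulting probability measure, with $\beta^*=\beta_\theta$.

Call a draw \emph{admissible} if $k\le n_2$, $|S|\ge\rho n$ and \eqref{eq:wbound} holds. The number of decoys is binomial with mean at most $\alpha_0n$. The number of correct labels is binomial with mean at least $\rho'n-1$. So the first two requirements hold with probability tending to one.

For the third, condition on the labels. Within the first group, and within the pool, the vectors $\w_{i\perp}$ are i.i.d.\ $N(0,K_0^2I_{d-1})$. A matrix with $j$ such rows has expected squared norm at most $CK_0^2(j+d)$. The first coordinates have second moment at most $K_0^2$ for correct rows and $H^2$ for decoy and pool rows. The pool has at most one fixed point in expectation, and its fixed points are extra records selected independently of their means. Since $\alpha_0H^2\to0$ and $\rho n\ge\rho_0\max\{d,\sqrt n\}$, taking expectations on $\{k\le n_2\}$ gives
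\[
\E\Big\lVert\sum_{i=1}^n\w_i\w_i^{\T}\Big\rVert\le C'K_0^2n,\qquad\E\Big\lVert\sum_{i\in S}\w_i\w_i^{\T}\Big\rVert\le C'K_0^2\rho n
\]
for large $n$, where $C'$ depends only on $\rho_0$. Fix $K_0$ as a sufficiently small multiple of $K$. By Markov's inequality, a draw is then admissible with probability at least $2/3$.

\subsection{Removing the dependence between rows}
Let $\p_\theta^\circ$ be the following law for the data. The first $n_1$ rows are generated as above, and hence are i.i.d. Independently of them and of each other, four i.i.d.\ Gaussian samples supply the predictors of the pool, the responses of the pool, the predictors of the third group, and the responses of the third group. Their respective laws are
\[
\mc N*N(0,I_d),\qquad N(0,\tau^2+s+1),\qquad N(0,I_d),\qquad N(0,s+1).
\]
None of these four laws depends on $\theta$.

Condition on the labels, with $k\le n_2$. We pass from $\p_\theta$ to $\p^\circ_\theta$ by applying Lemma \ref{lem:decouple} three times.
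\begin{enumerate}
\item \emph{Responses of the pool.} Take $U=\beta_\theta^{\T}\x$ and $V=U+\varepsilon$, where $\x$ runs over the predictors of the decoys and the extra records. These are i.i.d.\ Gaussian because the coupling has marginal $\mc N$. Here $D=1+s+\tau^2$.
\item \emph{Predictors of the donors.} For a decoy, take $U=(\mu_i,y_i)$ and let $V=\x_i'$ be the predictor vector of its donor. These are jointly Gaussian. Given $\mu_i$, the pair $(\x_i',y_i)$ is independent of $\x_i$, so the required conditional independence holds. The pool predictors are obtained by interleaving $\wt V$ at random with the extra records. We have $\det\cov(U)=\tau^2(1+s)$ and $\det\cov(U|V)=\var(\mu_i|\x_i')\ge b^2H^2/(1+H^2)\ge s/4$.
\item \emph{Responses of the third group.} Proceed as in the first step, with $D=1+s$.
\end{enumerate}
In each case $D\le C\ell$. We combine the three inequalities and average over the labels using Jensen's inequality. For every event $E$ determined by the data, this gives
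\begin{equation}\label{eq:decoupled}
\p_\theta(E,\ k\le n_2)^8\le e^{C\ell}\,\p_\theta^\circ(E).
\end{equation}

\subsection{The information in a single row}
Let $f_\theta$ be the density of a row in the first group. Let $\wt f_\theta$ be the signed density obtained when the clipping in \eqref{eq:coupling} is omitted. It also integrates to one. Since $\nn{g_1}_{L^1}\le n^{1/2+o(1)}$ and $\p(|W|>4K_0\ell)\le n^{-8}$,
\begin{equation}\label{eq:clip}
\nn{f_\theta-\wt f_\theta}_{L^1}\le n^{-7},\qquad\nn{f_\theta^{\otimes n_1}-\wt f_\theta^{\otimes n_1}}_{L^1}\le(1+n^{-7})^n-1\le2n^{-6}.
\end{equation}

Under either label, $\x_\perp\sim N(0,(1+K_0^2)I_{d-1})$. We compute densities of $(x_1,y)$ given $\x_\perp$. Let $z=\theta^{\T}\x_\perp$, and let $Z,Z'$ be independent $N(0,1+K_0^2)$ variables. A correct row has density $g(x_1,y-\delta z)$.

For a decoy, $(x_1,y)$ equals $(w_1,\mu)$ plus independent noise with variances $1$ and $1+s$. Given $\x_\perp$, the shift $\delta'\theta^{\T}\w_\perp$ is $N(\delta z,\delta\delta')$. Thus $g_1$ is convolved with $\phi_1\otimes\phi_\varsigma$, which turns it into $g-g_2$. Without clipping, a decoy therefore has density
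\[
g_0(x_1,y)-\frac{\rho'}{\alpha_0}\big\{(g-g_2)(x_1,y-\delta z)-\E(g-g_2)(x_1,y-\delta Z)\big\},
\]
where $g_0$ is the density of $N(0,H^2+1)\otimes N(0,\tau^2+s+1)$. Because $q\rho'/\alpha_0=1-q$, the term $g(x_1,y-\delta z)$ cancels in the mixture of the two labels:
\[
\wt f_\theta(x_1,y\,|\,\x_\perp)=f_0(x_1,y)+(1-q)\big\{g_2(x_1,y-\delta z)-\E g_2(x_1,y-\delta Z)\big\}.
\]
Here $f_0(x_1,y)=(1-q)\E g(x_1,y-\delta Z)+qg_0(x_1,y)$ is a probability density that does not depend on $\theta$.

By Lemma \ref{lem:split} and the mean value theorem, $\{g_2(x,y-\delta Z)-g_2(x,y-\delta Z')\}^2$ is at most
\[
\delta^2(Z-Z')^2\exp\Big(-T^2+2C_0\ell+\frac{2\delta^2(Z^2+Z'^2)-2x^2-y^2}{C_0\ell}\Big).
\]
Also, $f_0\ge qg_0\ge q(C\ell)^{-1}\exp\{-(x^2+y^2)/(2C_0\ell)\}$. By Jensen's inequality, $n_1(1-q)^2/q\le n\rho'^2/\alpha_0$, and \eqref{eq:delta},
\[
n_1\E\iint\frac{(\wt f_\theta(\,\cdot\,|\,\x_\perp)-f_0)^2}{f_0}\le C\ell^4\,n\rho^2\delta^2e^{-T^2+2C_0\ell}\le C\ell^4e^{-2C_0\ell}\,d\le d .
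\]
Let $Q$ be obtained from $\p^\circ_\theta$ by using the conditional density $f_0$ in the first $n_1$ rows. Then $Q$ does not depend on $\theta$. The Cauchy--Schwarz inequality and \eqref{eq:clip} yield
\begin{equation}\label{eq:toQ}
\p_\theta^\circ(E)\le\{(1+d/n_1)^{n_1}Q(E)\}^{1/2}+2n^{-6}\le\{e^dQ(E)\}^{1/2}+2n^{-6}.
\end{equation}

\subsection{Completion of the lower bound}
For $\eta\in(0,1)$, the unit ball of $\R^{d-2}$ contains an $\eta$-separated set with at least $\eta^{-(d-2)}$ points. Lifting it to a hemisphere gives an $\eta$-separated set $\Theta$ of unit vectors in $\R^{d-1}$ of the same size.

Suppose that an estimator $\wt\beta$ has maximal risk at most $\delta\eta/8$. The events $E_\theta=\{\nn{\wt\beta-\beta_\theta}<\delta\eta/2\}$, $\theta\in\Theta$, are disjoint. Given an admissible draw, $E_\theta$ has probability at least $3/4$ by Markov's inequality. Hence $\p_\theta(E_\theta,\,k\le n_2)\ge1/2$. By \eqref{eq:decoupled} and \eqref{eq:toQ}, $Q(E_\theta)\ge e^{-d-C_1\ell}$ for a constant $C_1$ that does not depend on $\eta$. Summing over $\Theta$ gives
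\[
\eta^{-(d-2)}\le e^{d+C_1\ell}.
\]
For $\eta=e^{-4-C_1\ell}$ this is false, because $d\ge3$. Therefore $\mc R_n\ge\delta e^{-4-C_1\ell}/8\ge e^{-C\ell}\Delta_n$. \qed

\section{Proof of Theorem \ref{theo:clt}}
Let $\vartheta^*=(\arg\varphi(t),t\beta^*)$ and $\wh\vartheta=(\wh\mu,t\wh\beta_t)$. The assumptions imply $\kappa_1(t)\to0$ and $\nu/|\varphi(t)|\to0$. By \eqref{eq:rt} and \eqref{eq:each}, $t(\wh\beta_t-\beta^*)=o_{\p}(1)$. By \eqref{eq:Rlocal}, $F_n(t,t\wh\beta_t)/\varphi(t)=\rho_*+o_{\p}(1)$. Hence $\wh\vartheta-\vartheta^*=o_{\p}(1)$ for a suitable branch of the argument, and $\nabla L(\wh\vartheta)=0$ with probability tending to one. Define
\[
\Sigma=\frac1n\sum_{i=1}^n\E\wt\x_i\wt\x_i^{\T},\qquad\Sigma_S=\frac1{|S|}\sum_{i\in S}\E\wt\x_i\wt\x_i^{\T}.
\]
By (A2), (A3) and $\Sigma\succeq\rho_*\Sigma_S$, the eigenvalues of both matrices are bounded away from zero and infinity.

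\vskip1ex
\noindent\emph{Hessian.} Let $H(\vartheta)=-\nabla^2L(\vartheta)$. By the coloring in Appendix \ref{app:upper} and the moment condition, every partial derivative of $H$ of a given order has variance $O(1/n)$, uniformly in $\vartheta$. Sobolev's inequality then gives $\sup\nn{H-\E H}=O_{\p}(n^{-1/2})=o_{\p}(|\varphi(t)|)$ on the unit ball around $\vartheta^*$. The mismatched rows contribute $O(|\varphi(t)|\kappa_0(t))$ to $\E H$, by the factorization in \eqref{eq:MN} and because $0\in\mc B$. The correct rows contribute
\[
\frac{|\varphi(t)|}n\sum_{i\in S}\E\big[\wt\x_i\wt\x_i^{\T}\cos\{\wt\x_i^{\T}(\vartheta-\vartheta^*)\}\big].
\]
Therefore, uniformly on the segment from $\vartheta^*$ to $\wh\vartheta$,
\begin{equation}\label{eq:hess}
H(\vartheta)=\rho_*|\varphi(t)|\,(\Sigma_S+o_{\p}(1)).
\end{equation}
In particular, this holds for $\wh H=H(\wh\vartheta)$.

\vskip1ex
\noindent\emph{Score.} We have $\nabla L(\vartheta^*)=n^{-1}\sum_i\wt\x_i\sin e_i$, where $e_i=t\varepsilon_i-\arg\varphi(t)+D_i$ and $D_i=t(\x_{\pi^*(i)}-\x_i)^{\T}\beta^*$. Given all predictors, the variables $\sin e_i$ are independent, with means $|\varphi(t)|\sin D_i$ and second moments $1/2+O(|\varphi(2t)|)$.

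The conditional mean of $\sqrt n\,\nabla L(\vartheta^*)$ is thus $|\varphi(t)|\,n^{-1/2}\sum_{i\notin S}\wt\x_i\sin D_i$. Its expectation is $O(\sqrt n|\varphi(t)|\kappa_1(t))$, and its variance is $O(|\varphi(t)|^2)$ by the coloring. So it is $o_{\p}(1)$. Furthermore, $n^{-1}\sum_i\wt\x_i\wt\x_i^{\T}=\Sigma+o_{\p}(1)$ and $n^{-1}\sum_i\nn{\wt\x_i}^4=O_{\p}(1)$. Lyapunov's theorem, applied conditionally on the predictors, shows that
\begin{equation}\label{eq:score}
(\Sigma/2)^{-1/2}\sqrt n\,\nabla L(\vartheta^*)\to N(0,I_{d+1})\quad\text{in distribution}.
\end{equation}

Replacing $\wh e_i$ by $e_i$ changes $\wh G$ by $O_{\p}(\nn{\wh\vartheta-\vartheta^*})$. The conditional Chebyshev inequality then gives $\wh G=\Sigma/2+o_{\p}(1)$. Finally, $\nabla L(\vartheta^*)=\bar H(\wh\vartheta-\vartheta^*)$, where $\bar H$ is the average of $H$ over the segment. The theorem follows from \eqref{eq:hess}, \eqref{eq:score} and Slutsky's lemma, applied along subsequences on which $\Sigma$ and $\Sigma_S$ converge. \qed

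\section{Proof of Proposition \ref{prop:algo}}
We work on the event of Lemma \ref{lem:conc}, with $\nu_0\le\nu$.

(a) Let $t=t_j$ and $u=\omega-t\beta^*$. As a function of $-u$, $M_t/\rho_*$ is the characteristic function of the pooled distribution of $\{\x_i\}_{i\in S}$. This distribution has covariance between $2c_0I_d$ and $CI_d$, and its third absolute moments are bounded in every direction. Hence there is $u_0\in(0,1]$ such that, for $\nn u\le u_0$,
\[
|M_t|\ge\rho_*/2,\qquad c_0I_d\preceq-\nabla^2\log|M_t|\preceq C_2I_d .
\]
The gradient of $\log|M_t|$ vanishes at $u=0$. With $\gamma=1/C_2$, a gradient step on $\log|M_t|$ therefore multiplies $\nn u$ by at most $1-\gamma c_0$. For small $c$, \eqref{eq:Rlocal} gives
\[
\Big\lVert\frac{\nabla F_n}{F_n}-\frac{\nabla M_t}{M_t}\Big\rVert=\frac{\nn{M_t\nabla R_t-R_t\nabla M_t}}{|M_t|\,|M_t+R_t|}\le\frac{C\eta_t}{\rho_*}.
\]
So the update \eqref{eq:update} maps $\nn u$ to at most $(1-\gamma c_0)\nn u+C\eta_t/\rho_*$. For small $c$, the iterates remain in the ball of radius $u_0$. After $\lceil C\log n\rceil$ updates, $\nn u\le1/n+C\eta_t/\rho_*\le u_0/2$. Passing to $t_{j+1}$ at most doubles $\nn u$, so the argument can be repeated. At $j=m$, divide by $t_m$ and use $1/n\le\nu$.

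(b) The net contains a point $b$ with $|M_{t_1}(t_1b)|\ge(1-Cc)\rho_*$. By \eqref{eq:Rglobal}, $|R_{t_1}|\le2c\rho_*$ on $t_1\mc B$. A maximizer $b^{(0)}$ over the net therefore satisfies $|M_{t_1}(t_1b^{(0)})|\ge(1-C'c)\rho_*$. By (A3), $t_1\nn{b^{(0)}-\beta^*}\le u_0$ as soon as $C'c<c_0u_0^2$. \qed

\end{document}
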